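\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\BC}{BC}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\bar{\mathcal{E}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}

\title{Homogenization inequalities for many hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Homogenization replaces a product of $n$ distributions by independent draws from their average. We study its effect on $k$ products at once, over an arbitrary finite alphabet. For $m\le n/8$, we prove that the average or minimax error of identifying the product from one sample of it is at most $(11\log k)^{8(m/n)^2}$ times the error attainable from $m$ draws of the average. The exponent is optimal up to a constant factor. We also show that a single Markov kernel turns each of the $k$ products into those $m$ draws, within total variation distance $\min\{1,\frac{m}{2n}\sqrt{\log k}\}$. This has the optimal order when $\sqrt n\le m\le n$, $n\ge2$ and $k\ge(20n/m)^6$. The first result rests on an exact homogenization inequality for a family of entropies that interpolates between the Bayes error and Shannon's entropy.
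\end{abstract}

\maketitle

\section{Introduction}

Let $\Theta$ be a set of $k\ge2$ hypotheses. Under $\theta\in\Theta$ we observe $n$ independent variables, the $i$th of which has law $P_{\theta,i}$ on a finite alphabet $\Omega$. Put
\[
\bP_\theta:=P_{\theta,1}\otimes\cdots\otimes P_{\theta,n},
\qquad
\bar P_\theta:=\frac1n\sum_{i=1}^nP_{\theta,i}.
\]
\emph{Homogenization} replaces the experiment $\cE:=(\bP_\theta)_{\theta\in\Theta}$ by $\cH_m:=(\bar P_\theta^{\otimes m})_{\theta\in\Theta}$. For $k=2$ and $m=n$, Kontorovich proved that this increases the total variation distance by at most a universal factor, first for Bernoulli products \cite{K1} and then in general \cite{K2}. He also observed that no single Markov kernel homogenizes all Bernoulli products, so his inequality is not an instance of data processing.

We ask how much of the data processing principle survives: can the heterogeneous sample stand in for the homogenized one when there are many hypotheses, and in any decision problem? The difficulty is easy to locate. A sample from $\bar P_\theta^{\otimes m}$ is obtained by reading $m$ coordinates chosen at random \emph{with replacement}. Once $m$ exceeds $\sqrt n$, some coordinates are likely to be read twice, and two readings of one coordinate can reveal what single readings of all of them do not.

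We find that the worth of these repetitions depends on the task. If the task is to identify $\theta$, and $\err$ denotes the average or the minimax error probability, then
\begin{equation}\label{eq:intro1}
\err(\cE)\le(11\log k)^{8(m/n)^2}\,\err(\cH_m),
\qquad m\le n/8.
\end{equation}
For all other tasks with bounded loss, we construct a Markov kernel $K$, depending on the family but not on $\theta$, such that
\begin{equation}\label{eq:intro2}
\max_{\theta}\TV\bigl(\bP_\theta K,\bar P_\theta^{\otimes m}\bigr)\le\frac{m}{2n}\sqrt{\log k}.
\end{equation}
Thus, for large $k$, the $n$ heterogeneous observations can replace order $n/\sqrt{\log\log k}$ homogenized ones in identification. They can replace order $n/\sqrt{\log k}$ of them in every decision problem with bounded loss, up to a small additive error. Neither order can be improved in general.

\medskip\noindent\textbf{Notation.}
Throughout, $\lambda:=m/n$, $[n]:=\{1,\dots,n\}$, and $\log$ is the natural logarithm. A \emph{family} is an array $(P_{\theta,i})$ as above. We write $\KL$ for relative entropy, $\TV(P,Q):=\frac12\sum|P-Q|$ and $\BC(P,Q):=\sum\sqrt{PQ}$. For an experiment $\cQ=(Q_\theta)_{\theta\in\Theta}$ on a finite set $\cY$ and a prior $\pi$, the Bayes error is
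\[
\err_\pi(\cQ):=1-\sum_{y\in\cY}\max_\theta\pi_\theta Q_\theta(y).
\]
The average error $\err_{\rm avg}$ corresponds to the uniform prior. The minimax error over randomized rules is $\err_{\max}=\max_\pi\err_\pi$. Finally,
\[
\delta_r(m):=\min_K\max_\theta\TV\bigl(\bP_\theta^{\otimes r}K,\bar P_\theta^{\otimes m}\bigr),
\]
where $K$ ranges over Markov kernels from $\Omega^{nr}$ to $\Omega^m$. This is the Le Cam deficiency \cite{LeCam} of $r$ independent runs of $\cE$ with respect to $\cH_m$. For a loss with values in $[0,1]$, every rule for $\cH_m$ can be imitated from these runs at an additional risk of at most $\delta_r(m)$, for every $\theta$.

\medskip\noindent\textbf{Main results.}
We begin with the kernel. The case $r=1$ of the next theorem is \eqref{eq:intro2}.

\begin{theorem}\label{thm:kernel}
For every family and all $m,r\ge1$, there is a Markov kernel $K$ such that
\[
\max_\theta\KL\bigl(\bar P_\theta^{\otimes m}\,\big\|\,\bP_\theta^{\otimes r}K\bigr)\le\frac{\lambda^{r+1}\log k}{r\,(r+1)!}.
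\]
Consequently, by Pinsker's inequality, $\delta_r(m)^2\le\lambda^{r+1}\log k/(2r(r+1)!)$.
\end{theorem}

The dependence on $k$ is real. In our lower bounds the alphabet is allowed to grow with $n$ and $k$. For $s\ge2$, put $p_s:=s!\,\lambda^s/(e\,s^{2s})$, and note that $p_2\ge\lambda^2/22$.

\begin{theorem}\label{thm:kernel-lb}
Let $2\le m\le n$.
\begin{enumerate}
\item[(a)] If $m\ge\sqrt n$ and $k\ge(20/\lambda)^6$, then some family of $k$ hypotheses has
\[
\delta_1(m)\ge\tfrac1{1000}\min\{1,\lambda\sqrt{\log k}\}.
\]
\item[(b)] If $1\le r<m$, $1\le d\le n$ and $k\ge2^{(r+1)d}$, then some family of $k$ hypotheses has
\[
\delta_r(m)\ge\tfrac12\bigl(1-\exp(-d\,p_{r+1})\bigr).
\]
\end{enumerate}
\end{theorem}

In particular, we can say how many runs of $\cE$ it takes to produce a full homogenized sample.

\begin{corollary}\label{cor:runs}
Let $r(n,k)$ be the least $r$ such that $\delta_r(n)\le1/4$ for every family with $n$ coordinates and $k$ hypotheses. As $k\to\infty$, uniformly in $n\ge\log_2k$,
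\[
r(n,k)=(1+o(1))\frac{\log\log k}{\log\log\log k}.
\]
\end{corollary}

Theorem~\ref{thm:kernel-lb} rules out a proof of \eqref{eq:intro1} by simulation. Instead, we approximate the Bayes error by a functional that homogenization cannot decrease. Fix $\eta\in(0,1]$, and let $S$ have the gamma density $s^{\eta-1}e^{-s}/\Gamma(\eta)$ on $(0,\infty)$. For $x,t\ge0$ and $w\in[0,\infty)^\Theta$, define
\begin{equation}\label{eq:U}
\omega(x,t):=\E\min(xe^S,t),
\qquad
U(w):=\sup_{t\ge0}\Bigl\{\sum_\theta\omega(w_\theta,t)-t\Bigr\}.
\end{equation}
For an experiment $\cQ$ on $\cY$ and a prior $\pi$, put
\[
H^\eta_\pi(\cQ):=\sum_{y\in\cY}U\bigl((\pi_\theta Q_\theta(y))_\theta\bigr).
\]
For $\eta=1$ this is the conditional Shannon entropy of $\theta$ given the observation. As $\eta\to0$ it tends to the Bayes error, in the following quantitative sense.

\begin{lemma}\label{lem:sandwich}
For every $\cQ$, $\pi$ and $\eta\in(0,1]$, with $\eps:=\err_\pi(\cQ)$,
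\[
\eps\le H^\eta_\pi(\cQ)\le\eps\bigl(2\log(ek/\eps)\bigr)^\eta,
\]
where the right-hand side is read as $0$ if $\eps=0$.
\end{lemma}

The central step is an inequality with constant $1$ and no dependence on $k$.

\begin{theorem}\label{thm:exact}
Let $1\le m\le n/8$ and $\eta=8\lambda^2$. For every family and every prior $\pi$,
\[
H^\eta_\pi(\cE)\le H^\eta_\pi(\cH_m).
\]
\end{theorem}

Together, these two statements give our main theorem.

\begin{theorem}\label{thm:main}
Let $1\le m\le n/8$, and consider any family of $k$ hypotheses.
\begin{enumerate}
\item[(a)] For every prior $\pi$, with $\eps:=\err_\pi(\cH_m)$ and the same convention at $\eps=0$,
\[
\err_\pi(\cE)\le\eps\bigl(2\log(ek/\eps)\bigr)^{8\lambda^2}.
\]
\item[(b)] For $\err=\err_{\rm avg}$ and for $\err=\err_{\max}$,
\[
\err(\cE)\le(11\log k)^{8\lambda^2}\err(\cH_m).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows by applying Lemma~\ref{lem:sandwich} to both sides of Theorem~\ref{thm:exact}.

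For (b), let $\eps:=\err(\cH_m)$. The bound in (a) increases with $\eps\in(0,1]$, so maximizing over $\pi$ shows that it also holds for $\err_{\max}$. If $\eps\ge k^{-3}$, then $2\log(ek/\eps)\le2+8\log k\le11\log k$, and we are done.

Suppose that $\eps<k^{-3}$, and let $b:=\max_{\theta\ne\theta'}\BC(\bar P_\theta,\bar P_{\theta'})$. Cauchy--Schwarz gives $\BC(P,Q)^2\le2\sum\min(P,Q)$, whence
\[
\eps\ge\err_{\rm avg}(\cH_m)\ge\frac1k\max_{\theta\ne\theta'}\sum\min\bigl(\bar P_\theta^{\otimes m},\bar P_{\theta'}^{\otimes m}\bigr)\ge\frac{b^{2m}}{2k}.
\]
By the AM--GM inequality and the joint concavity of $\BC$, for $\theta\ne\theta'$ we have $\BC(\bP_\theta,\bP_{\theta'})=\prod_i\BC(P_{\theta,i},P_{\theta',i})\le b^n$. Hence, under every $\theta$, the maximum likelihood rule for $\cE$ errs with probability at most
\[
kb^n\le kb^{8m}\le k(2k\eps)^4\le k^9\eps^4\le\eps.\qedhere
\]
\end{proof}

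For example, if $n\ge6m\sqrt{\log(11\log k)}$, then $\err(\cE)\le\frac54\err(\cH_m)$. The next theorem shows that this condition on $n$, and the exponent in Theorem~\ref{thm:main}(b), are optimal up to constant factors.

\begin{theorem}\label{thm:main-lb}
Let $1\le d\le n$ and $k=2^{2^d}$. There is a family of $k$ hypotheses such that, for both $\err_{\rm avg}$ and $\err_{\max}$, and for all $2\le m\le n$,
\[
\err(\cE)=\tfrac12,
\qquad
\err(\cH_m)\le e^{-d\lambda^2/22}\le(\log_2k)^{-\lambda^2/16}.
\]
\end{theorem}

\medskip\noindent\textbf{Remark.}
Some loss of sample size is necessary in Theorem~\ref{thm:main}(b), even for $k=2$. Let $n$ be even and $\Omega=\{0,1,2,3\}$, and write the laws as probability vectors. For $i\le n/2$, take $P_{1,i}=(a,1-a,0,0)$ and $P_{2,i}=(1,0,0,0)$. For $i>n/2$, take $P_{1,i}=(0,0,1,0)$ and $P_{2,i}=(0,0,a,1-a)$. Then
\[
2\err_{\rm avg}(\cE)=a^{n/2},
\qquad
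2\err_{\rm avg}(\cH_n)=2^{-n}\sum_j\binom nj a^{\max(j,n-j)}.
\]
As $a\to0$, the ratio tends to $2^n/\binom n{n/2}\asymp\sqrt n$.

\medskip\noindent\textbf{Remark and open problems.}
Replacing $\Omega$ by $[n]\times\Omega$ shows that our upper bounds remain true when each homogenized draw discloses the coordinate it came from. They therefore compare an arbitrary fixed design with the corresponding random design.

For $k=2$, Theorem~\ref{thm:main}(b) controls $1-\TV$ multiplicatively, whereas \cite{K1,K2} control $\TV$. It complements those results and does not recover them when $\TV$ is small. We have not determined the worst-case order of $\delta_1(m)$ when $k$ is small compared with $n/m$. Nor do we know the best form of \eqref{eq:intro1} for $n/8<m<n$, or whether $\eps$ can be removed from the logarithm in Theorem~\ref{thm:main}(a).

\medskip\noindent\textbf{Related work.}
The homogenization inequalities of \cite{K1,K2} were extended in \cite{K3}, which characterizes the $f$-divergences that satisfy one. The criterion there compares two copies of an experiment with one copy. Our Lemma~\ref{lem:repeat} is a condition of the same kind, required at every prior and for any number of hypotheses. The device of retaining coordinate labels appears in \cite{K2}. These papers all concern two hypotheses, as does the formula for the total variation between products in \cite{AKVZ}. The appendix of \cite{K1} gives an exact homogenizing kernel for certain complementary pairs of Bernoulli products.

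The classical route to many hypotheses is through Hellinger affinities and a union bound over pairs, as in the proof of Theorem~\ref{thm:main}(b); see Birg\'e \cite{Birge} for Hellinger tests with non-identical observations. At a fixed error level this route requires $n\gtrsim m\log k$, which we reduce to $n\gtrsim m\sqrt{\log\log k}$. Garg, Pabbaraju, Shiragur and Valiant \cite{GPSV} study specific testing problems for the average distribution, and show that a second reading of each coordinate can change their sample complexity. Comparisons of sampling with and without replacement \cite{Stam,DF} give bounds in terms of the alphabet size, on which ours do not depend.

The kernel of Theorem~\ref{thm:kernel} fills in missing readings from an estimated law, as is done in sample amplification \cite{AGHSV}. Its analysis uses the standard chain-rule bound on Bayesian predictive risk \cite{YB}. With $S=0$, formula \eqref{eq:U} is a variational expression for the Bayes error that underlies the tightness of the meta-converse \cite{PPV,VTGM}. Inequality \eqref{eq:compose} is the basic composition theorem of differential privacy \cite{DR}. To our knowledge, the gamma perturbation in \eqref{eq:U} and its use here are new.

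\section{Proofs}

\subsection{Proof of Theorem \ref{thm:kernel}}
Fix a prior $\pi$ of full support and draw $\theta\sim\pi$. Given $\theta$, let $X_{i,a}$ ($i\in[n]$, $a\in[r]$) and $X_i'$ ($i\in[n]$) be independent, where $X_{i,a}$ and $X_i'$ have law $P_{\theta,i}$. Write $X=(X_{i,a})$, and let $\hat P_i(\cdot\mid X)$ be the conditional law of $X_i'$ given $X$.

Define a kernel $K_\pi$ as follows. Draw $I_1,\dots,I_m$ independently and uniformly from $[n]$. Replace the $a$th occurrence of an index $i$ by $X_{i,a}$ if $a\le r$, and by a fresh draw from $\hat P_i(\cdot\mid X)$ if $a>r$. Had the fresh draws come from $P_{\theta,i}$, the output would have had law exactly $\bar P_\theta^{\otimes m}$. Let $N_i\sim\Bin(m,1/n)$ count the occurrences of $i$; these counts are independent of $(\theta,X)$. Compare the two procedures conditionally on $X$ and the indices. The chain rule and data processing give
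\begin{align*}
\sum_\theta\pi_\theta\KL\bigl(\bar P_\theta^{\otimes m}\,\big\|\,\bP_\theta^{\otimes r}K_\pi\bigr)
&\le\sum_i\E(N_i-r)_+\;\E\,\KL\bigl(P_{\theta,i}\,\|\,\hat P_i(\cdot\mid X)\bigr)\\
&=\E(N_1-r)_+\sum_iI(\theta;X_i'\mid X).
\end{align*}
The first factor satisfies
\[
\E(N_1-r)_+\le\E\binom{N_1}{r+1}=\binom m{r+1}n^{-(r+1)}\le\frac{\lambda^{r+1}}{(r+1)!}.
\]
For the second, order the pairs $(i,a)$ arbitrarily, and let $X_{<(i,a)}$ consist of the variables preceding $X_{i,a}$. Since conditioning reduces Shannon entropy,
\[
I(\theta;X_i'\mid X)=H(X_i'\mid X)-H(X_i'\mid\theta)
\le H(X_i'\mid X_{<(i,a)})-H(X_i'\mid\theta)
=I(\theta;X_{i,a}\mid X_{<(i,a)}).
\]
Summing over $(i,a)$ yields $r\sum_iI(\theta;X_i'\mid X)\le I(\theta;X)\le\log k$. Thus $K_\pi$ achieves the claimed bound $\beta:=\lambda^{r+1}\log k/(r(r+1)!)$ on average over $\pi$.

It remains to remove the prior. Let $\mathcal C\subset[0,\infty)^\Theta$ consist of the vectors $v$ for which some kernel $K$ has $\KL(\bar P_\theta^{\otimes m}\|\bP_\theta^{\otimes r}K)\le v_\theta$ for all $\theta$. The kernels form a compact convex set, and $\KL$ is convex and lower semicontinuous. Hence $\mathcal C$ is closed and convex, and it is nonempty and upward closed. If $(\beta,\dots,\beta)\notin\mathcal C$, strict separation gives a prior $\pi$ with $\inf_{v\in\mathcal C}\sum_\theta\pi_\theta v_\theta>\beta$. This inequality persists after mixing $\pi$ with a small multiple of the uniform prior, which contradicts the previous paragraph.\qed

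\subsection{Proof of Theorem \ref{thm:kernel-lb} and Corollary \ref{cor:runs}}
All of our examples use the following occupancy bound.

\begin{lemma}\label{lem:rows}
Let $2\le s\le m\le n$ and $1\le d\le n$. Draw $m$ points independently and uniformly from $[n]\times[s]$. With probability at least $1-\exp(-dp_s)$, there is an $i\le d$ such that every point of $\{i\}\times[s]$ is drawn.
\end{lemma}

\begin{proof}
The probability that each point of a given row is drawn exactly once is
\[
m(m-1)\cdots(m-s+1)\,(sn)^{-s}\Bigl(1-\frac1n\Bigr)^{m-s}\ge\frac{s!}{s^s}\,m^s\,(sn)^{-s}\,\frac1e=p_s.
\]
Multinomial counts are negatively associated \cite{JP}. In particular, for nonnegative nonincreasing functions of disjoint sets of counts, the expectation of the product is at most the product of the expectations. So the first $d$ rows are all incomplete with probability at most $(1-p_s)^d$.
\end{proof}

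In each example, the coordinates $i>d$ output a fixed symbol under every hypothesis.

\medskip\noindent\emph{Part (a).}
Put $d:=\lfloor\lambda^{-2}\rfloor$ and $\tau:=\frac12\min\{1,\lambda\sqrt{\log k}\}$. Then
\[
1\le d\le n,\qquad \tfrac12\le d\lambda^2\le1,\qquad \lambda/2\le\tau\le\tfrac12,\qquad d\tau^2\le\tfrac14\log k.
\]
We will assign a vector $c_\theta\in\{\pm1\}^d$ to each hypothesis. Coordinate $i\le d$ outputs $(i,x_i)$, where the sign $x_i$ equals $c_{\theta,i}$ with probability $(1+\tau)/2$. Consider the following game. The player may abstain and receive $\tau$, or choose $i\le d$ and a sign $y$ and receive $yc_{\theta,i}$.

Given a sample from $\cH_m$, the player takes the least $i\le d$ that appears at least twice. If its first two signs agree, the player bets on that sign at $i$. If they disagree, or if there is no such $i$, the player abstains. When such an $i$ exists, the conditional expected payoff is
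\[
\Bigl(\frac{1+\tau}2\Bigr)^2-\Bigl(\frac{1-\tau}2\Bigr)^2+\tau\,\frac{1-\tau^2}2\ge\tau+\frac{3\tau}8.
\]
By Lemma~\ref{lem:rows} with $s=2$, such an $i$ exists with probability at least $1-e^{-1/44}\ge1/45$. The expected payoff is therefore at least $\tau+\tau/120$ under every $\theta$, whatever the vectors $c_\theta$ are.

For $\cE$ and the uniform prior, the best expected payoff is $2^{-d}\sum_{x\in\{\pm1\}^d}\max_{0\le i\le d}|Z_i(x)|$, where
\[
Z_i(x):=\frac1k\sum_\theta c_{\theta,i}\prod_{l=1}^d(1+\tau c_{\theta,l}x_l),
\qquad c_{\theta,0}:=\tau.
\]
Choose the vectors $c_\theta$ independently and uniformly. For fixed $x$, each $Z_i(x)$ has mean $\pm\tau$ and variance at most $(1+\tau^2)^d/k\le k^{-3/4}$. Hence
\[
\E\max_{0\le i\le d}|Z_i(x)|\le\tau+\sqrt{(d+1)k^{-3/4}}\le\tau+\frac{\sqrt2}{\lambda}\Bigl(\frac{\lambda}{20}\Bigr)^{9/4}\le\tau+\frac{\lambda}{480}\le\tau+\frac\tau{240}.
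\]
Some choice of the vectors thus limits the payoff in $\cE$ to $\tau+\tau/240$. Payoffs lie in $[-1,1]$, so $2\delta_1(m)\ge\tau/120-\tau/240$. This gives $\delta_1(m)\ge\tau/480$, which proves (a).

\medskip\noindent\emph{Part (b).}
Let $s:=r+1$. Duplicating hypotheses does not change the deficiency, so we may take $\Theta=\{0,1\}^{d\times s}$. Coordinate $i\le d$ draws $a$ uniformly from $[s]$ and outputs $(i,a,\theta_{i,a})$. The task is to name a row of $\theta$ and state its parity.

After $r$ runs of $\cE$, every row has an unseen entry. Under the uniform prior, every rule therefore succeeds with probability $1/2$. Given a sample from $\cH_m$, name a completely observed row if there is one, and guess at random otherwise. By Lemma~\ref{lem:rows}, this succeeds with probability at least $1-\frac12\exp(-dp_s)$. The difference of the two success probabilities is at most $\delta_r(m)$.\qed

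\begin{proof}[Proof of Corollary \ref{cor:runs}]
Write $\rho:=\log\log k/\log\log\log k$, and note that $\lambda=1$. By Theorem~\ref{thm:kernel}, it suffices that $(r+1)!\ge8\log k$, which holds for some $r=(1+o(1))\rho$.

Conversely, fix $c\in(0,1)$ and suppose that $s:=r+1\le(1-c)\rho$. Then $p_s\ge e^{-1}(es)^{-s}\ge(\log k)^{-1+c-o(1)}$. With $d:=\lfloor(\log_2k)/s\rfloor\le n$, we get $dp_s\to\infty$. Theorem~\ref{thm:kernel-lb}(b) then gives a family with $\delta_r(n)\ge\frac12-o(1)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sandwich}}
We first record three properties of $U$. Write $W:=\sum_\theta w_\theta$, and let $\theta^*$ maximize $w_\theta$.

\smallskip\noindent\emph{Superadditivity.}
The expression in braces in \eqref{eq:U} is jointly concave and positively homogeneous in $(w,t)$. Hence
\begin{equation}\label{eq:super}
U(cw)=cU(w)\quad(c\ge0),
\qquad
U(w+w')\ge U(w)+U(w').
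\end{equation}

\smallskip\noindent\emph{Location of the maximum.}
The supremum in \eqref{eq:U} is attained at some $t$ with
\begin{equation}\label{eq:t}
\max_\theta w_\theta\le t\le W.
\end{equation}
This is clear if $w=0$. Otherwise, the expression in braces has right derivative $\sum_\theta\P(w_\theta e^S>t)-1$ in $t$, which is nonnegative for $t<w_{\theta^*}$. Since $\eta\le1$, the variable $S$ is stochastically dominated by a standard exponential variable. So for $t\ge W$ the derivative is at most $\sum_\theta w_\theta/t-1\le0$.

\smallskip\noindent\emph{An integral formula.}
Absorbing the factor $e^{-s}$ of the density into the minimum gives
\begin{equation}\label{eq:omega}
\omega(x,t)=\frac1{\Gamma(\eta)}\int_0^\infty\min(x,te^{-s})\,s^{\eta-1}\,ds.
\end{equation}
Let $0<x\le t$, put $u:=\log(t/x)$, and let $Z$ be standard exponential. Then $\min(x,te^{-s})=x\,\P(u+Z>s)$, so
\begin{equation}\label{eq:omega-ub}
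\omega(x,t)=\frac{x\,\E(u+Z)^\eta}{\Gamma(1+\eta)}\le x\,(2+2u)^\eta.
\end{equation}
Here we used Jensen's inequality twice: $\E(u+Z)^\eta\le(u+1)^\eta$, and $\Gamma(1+\eta)=\E Z^\eta\ge e^{-\gamma\eta}\ge2^{-\eta}$, where $\gamma=-\E\log Z$ is Euler's constant.

\smallskip
Taking $t=w_{\theta^*}$ in \eqref{eq:U} and using $S\ge0$ gives $U(w)\ge W-w_{\theta^*}$. In the other direction, take $t$ as in \eqref{eq:t}. Then $\omega(w_{\theta^*},t)\le t$ and $\omega(w_\theta,t)\le\omega(w_\theta,W)$, so \eqref{eq:omega-ub} yields
\[
\sum_{\theta\ne\theta^*}w_\theta\le U(w)\le\sum_{\theta\ne\theta^*}w_\theta\Bigl(2+2\log\frac W{w_\theta}\Bigr)^\eta,
\]
where terms with $w_\theta=0$ are omitted.

Apply this to $w_\theta(y)=\pi_\theta Q_\theta(y)$ and sum over $y$. The left-hand side sums to $\eps$, and if $\eps=0$ the right-hand side vanishes too. If $\eps>0$, the numbers $w_\theta(y)/\eps$ with $\theta\ne\theta^*(y)$ form a probability distribution on pairs $(y,\theta)$. Under it, $W(y)/w_\theta(y)$ has mean at most $k\sum_yW(y)/\eps=k/\eps$. The function $v\mapsto(2+2\log v)^\eta$ is concave and increasing on $[1,\infty)$, so Jensen's inequality completes the proof.\qed

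\subsection{Proof of Theorem \ref{thm:exact}}
For the Bayes error, a first reading of a coordinate may be useless while a second one is decisive. The next lemma shows that this cannot happen for $U$.

\begin{lemma}\label{lem:repeat}
Let $w\in[0,\infty)^\Theta$, and let $(Q_\theta)$ be an experiment on a finite set $\cY$. Put $U_0:=U(w)$ and $U_j:=\sum_{y\in\cY^j}U\bigl((w_\theta Q_\theta^{\otimes j}(y))_\theta\bigr)$. Then, for all $j\ge1$,
\[
U_1-U_j\le\frac{j^2}\eta\,(U_0-U_1).
\]
\end{lemma}

\begin{proof}
We may assume that $w\ne0$. The proof has two steps.

\smallskip\noindent\emph{Reduction to two measures.}
For $y\in\cY$, let $\nu(y)$ be a maximizer in \eqref{eq:U} for the vector $(w_\theta Q_\theta(y))_\theta$, chosen as in \eqref{eq:t}. Put $t:=\sum_y\nu(y)$. Since $\nu(y)\ge w_\theta Q_\theta(y)$, we have $t\ge w_\theta$ for every $\theta$. In particular $t>0$, and $M:=\nu/t$ is a probability measure. For $j\ge0$, define
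\[
V_j:=\sum_\theta\sum_{y\in\cY^j}\omega\bigl(w_\theta Q_\theta^{\otimes j}(y),\,tM^{\otimes j}(y)\bigr)-t.
\]
Using $tM^{\otimes j}(y)$ as a candidate in \eqref{eq:U} shows that $V_j\le U_j$, and $V_1=U_1$ by the choice of $\nu$. Moreover, $V_0-V_j=\sum_\theta D_j(\theta)$, where
\[
D_j(\theta):=\omega(w_\theta,t)-\sum_{y\in\cY^j}\omega\bigl(w_\theta Q_\theta^{\otimes j}(y),\,tM^{\otimes j}(y)\bigr).
\]
We will show that
\begin{equation}\label{eq:D}
0\le D_j(\theta)\le\frac{j^2}\eta D_1(\theta),
\qquad j\ge1.
\end{equation}
Granting this, we have $V_1\le V_0$, and the lemma follows from
\[
U_1-U_j\le V_1-V_j\le V_0-V_j\le\frac{j^2}\eta(V_0-V_1)\le\frac{j^2}\eta(U_0-U_1).
\]

\smallskip\noindent\emph{Proof of \eqref{eq:D}.}
Fix $\theta$ with $w_\theta>0$; otherwise $D_j(\theta)=0$. Write $Q:=Q_\theta$ and $u:=\log(t/w_\theta)\ge0$. For $z\ge0$, put
\[
a_j(z):=1-\sum\min\bigl(Q^{\otimes j},e^zM^{\otimes j}\bigr),
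\qquad
b_j(z):=1-\sum\min\bigl(e^zQ^{\otimes j},M^{\otimes j}\bigr).
\]
These functions are nonnegative and nonincreasing. Substitute \eqref{eq:omega} into $D_j(\theta)$, split the integral at $s=u$, and put $z=|s-u|$. This gives
\begin{equation}\label{eq:Dint}
\frac{\Gamma(\eta)}{w_\theta}D_j(\theta)=\int_0^u(u-z)^{\eta-1}a_j(z)\,dz+\int_0^\infty(u+z)^{\eta-1}e^{-z}\,b_j(z)\,dz,
\end{equation}
so $D_j(\theta)\ge0$.

The measure $\min(Q^{\otimes j},e^zM^{\otimes j})$ dominates the $j$th tensor power of $\min(Q,e^{z/j}M)$. That power has mass $(1-a_1(z/j))^j\ge1-ja_1(z/j)$. The same argument applies with $Q$ and $M$ exchanged, so
\begin{equation}\label{eq:compose}
a_j(z)\le j\,a_1(z/j),
\qquad
b_j(z)\le j\,b_1(z/j).
\end{equation}

Next, let $\beta\ge0$ be an integrable weight on $(0,\infty)$ whose primitive $B(z):=\int_0^z\beta$ satisfies $B(jz)\le AB(z)$ for all $z>0$. Then every nonincreasing $h\ge0$ satisfies
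\begin{equation}\label{eq:layer}
\int_0^\infty\beta(z)h(z/j)\,dz\le A\int_0^\infty\beta(z)h(z)\,dz.
\end{equation}
Indeed, this is the hypothesis on $B$ when $h$ is the indicator of an interval starting at $0$, and the general case follows by integrating over the level sets of $h$.

Both weights in \eqref{eq:Dint} satisfy this hypothesis with $A=j/\eta$. The second weight is nonincreasing, so $B(jz)\le jB(z)$. The first is present only when $u>0$, and its primitive is $B(z)=(u^\eta-(u-z)_+^\eta)/\eta$. For $v\in[0,1]$ we have $\eta v\le1-(1-v)^\eta\le v$, and therefore
\[
u^{\eta-1}\min(z,u)\le B(z)\le\frac1\eta\,u^{\eta-1}\min(z,u).
\]
Hence $B(jz)\le(j/\eta)B(z)$. Combining \eqref{eq:Dint}, \eqref{eq:compose} and \eqref{eq:layer} proves \eqref{eq:D}.
\end{proof}

We now prove the theorem by exchanging each group of repeated readings for a block of single readings.

\smallskip\noindent\emph{Symmetrization.}
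For a vector $N$ of $n$ nonnegative integers, let $F(N)$ be the value of $H_\pi^\eta$ on the experiment $(\bigotimes_iP_{\theta,i}^{\otimes N_i})_\theta$. Thus $F(1,\dots,1)=H^\eta_\pi(\cE)$. By \eqref{eq:super}, $F$ is nonincreasing in every coordinate.

Let $\sigma$ be a uniformly random permutation of $[n]$, and let $e_1,\dots,e_n$ be the standard basis vectors. For a list $c=(c_1,\dots,c_l)$ of nonnegative integers with $l\le n$, put
\[
f(c):=\E F\Bigl(\sum_{a=1}^lc_ae_{\sigma(a)}\Bigr).
\]
The function $f$ is symmetric, nonincreasing in each entry, and unchanged by appending zeros. Let $l<n$, and apply Lemma~\ref{lem:repeat} to coordinate $\sigma(l+1)$, separately for each outcome of the other readings. Summing over these outcomes and averaging over $\sigma$ gives
\begin{equation}\label{eq:f}
f(c,j)\ge f(c,1)-\frac{j^2}\eta\bigl(f(c)-f(c,1)\bigr),
\qquad j\ge1.
\end{equation}

\smallskip\noindent\emph{Independent multiplicities.}
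Let $I_1,\dots,I_m$ be independent and uniform on $[n]$, and let $N$ be their vector of counts. Since $\bar P_\theta^{\otimes m}=\E\bigotimes_{l=1}^mP_{\theta,I_l}$, \eqref{eq:super} gives $H^\eta_\pi(\cH_m)\ge\E F(N)$.

List the distinct indices in order of first appearance. Let $C_1,C_2,\dots$ be their multiplicities, padded with zeros to length $m$. Given the multiplicities, the distinct indices form a uniformly random sequence without repetitions. Hence $\E F(N)=\E f(C_1,\dots,C_m)$.

Condition on the first $a-1$ distinct indices and on the positions they occupy, and suppose that $m'$ positions remain. If $m'=0$, then $C_a=0$. Otherwise $C_a-1\sim\Bin(m'-1,1/(n-a+1))$. In both cases, the conditional law of $C_a$ is stochastically dominated by the law of
\[
J:=1+Y,\qquad Y\sim\Bin\Bigl(m-1,\frac1{n-m+1}\Bigr).
\]
Coupling one step at a time, we obtain independent copies $J_1,\dots,J_m$ of $J$ with $C_a\le J_a$ for all $a$. Therefore
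\begin{equation}\label{eq:J}
H^\eta_\pi(\cH_m)\ge\E f(J_1,\dots,J_m).
\end{equation}

\smallskip\noindent\emph{The exchange.}
Let $L:=\lfloor n/m\rfloor-1$, and write $1^u$ for a list of $u$ ones. We claim that every list $c$ of length at most $n-L-1$ satisfies
\begin{equation}\label{eq:exchange}
\E f(c,J)\ge f(c,1^{L+1}).
\end{equation}
Put $g(u):=f(c,1^u)$ and $\Delta:=g(1)-g(L+1)\ge0$. For $j\ge2$ and $u\in[L]$, monotonicity and \eqref{eq:f} give
\[
f(c,j)\ge f(c,1^u,j)\ge g(L+1)-\frac{j^2}\eta\bigl(g(u)-g(u+1)\bigr).
\]
Averaging over $u\in[L]$, the differences telescope, and we get $f(c,j)\ge g(L+1)-j^2\Delta/(\eta L)$. On the other hand, $f(c,1)=g(L+1)+\Delta$. Hence
\[
\E f(c,J)-g(L+1)\ge\Delta\Bigl(\P(J=1)-\frac{\E[J^2;J\ge2]}{\eta L}\Bigr).
\]
Since $\lambda\le1/8$, we have $L\ge3/(4\lambda)$ and $p:=\E Y\le8\lambda/7\le1/7$. It follows that
\[
\E[J^2;J\ge2]\le\E[Y^2+3Y]\le4p+p^2\le5\lambda,
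\qquad
\eta L\,\P(J=1)\ge8\lambda^2\cdot\frac3{4\lambda}\cdot\frac67\ge5\lambda.
\]
This proves \eqref{eq:exchange}.

Finally, apply \eqref{eq:exchange} to $J_1,\dots,J_m$ in turn, each time conditioning on the variables not yet replaced. The length restriction holds at every step because $m(L+1)\le n$. With \eqref{eq:J}, this gives
\[
H^\eta_\pi(\cH_m)\ge f(1^{m(L+1)})\ge f(1^n)=H^\eta_\pi(\cE),
\]
as required.\qed

\subsection{Proof of Theorem \ref{thm:main-lb}}
Let $\Theta$ be the set of all Boolean functions $\theta:\{0,1\}^d\to\{0,1\}$. Coordinate $i\le d$ tosses a fair coin $z_i$, and outputs $i$, $z_i$ and the restriction of $\theta$ to the half-cube $\{x:x_i=z_i\}$. The other coordinates output a fixed symbol.

A sample from $\cE$ reveals $\theta$ at every point except $(1-z_1,\dots,1-z_d)$. Under the uniform prior, the missing value is a fair bit given the sample, so $\err_{\rm avg}(\cE)=1/2$. Guessing that value at random shows that $\err_{\max}(\cE)=1/2$ as well.

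A sample from $\cH_m$ reveals all of $\theta$ as soon as some $i\le d$ appears with both values of its coin. By Lemma~\ref{lem:rows} with $s=2$, under every $\theta$ this fails with probability at most $e^{-d\lambda^2/22}$. Since $\log_2k=2^d$ and $22\log2<16$, that probability is at most $(\log_2k)^{-\lambda^2/16}$.\qed

\end{document}
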